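# THE SUPREMUM OF THE STUDENTIZED EMPIRICAL PROCESS WHEN PARAMETERS ARE ESTIMATED

Claude

*Autonomous unpublished manuscript*

Eicker's extreme value law for the studentized empirical process concerns a known distribution function. We ask how much of this function may be fitted to the data. In a model of finite local Hellinger dimension, regular or not, no estimator with Hellinger rate $n^{-1/2}$ changes the law. We then let the number $p$ of parameters grow. The fit is assumed efficient and the scores satisfy a moment bound; maximum likelihood in exponential families with suitably bounded sufficient statistics is included. The law persists if $p=o(\log n/\log\log n)$, and this order is best possible. At the critical order it is shifted by an explicit amount, which is at most $2p\log\log n/\log n$. If $p\sim c\log n$, the statistic can shrink asymptotically by the factor $(1-\frac2\pi\arctan\pi c)^{1/2}$ and no further. Both bounds are attained.

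*AMS subject classifications.* Primary 62E20; secondary 62G10, 60G70.

*Key words and phrases.* Studentized empirical process, estimated parameters, extreme value distribution, Hellinger distance, Hardy's inequality.

## 0. Introduction.

Consider independent observations $X_1,\dots,X_n$ with distribution function (df) $F$ and density $f$. Denote their order statistics by $X_{kn}$ and their right-continuous empirical df by $F_n$. For any df $G$ put

$$\hat V_n(x,G):=\frac{n^{1/2}(F_n(x)-G(x))}{(F_n(x)(1-F_n(x)))^{1/2}},\qquad W_n(G):=\sup_{0<F_n(x)<1}|\hat V_n(x,G)|.$$

Write $\log_2,\log_3$ for the iterated logarithms, and let

$$a_n:=(2\log_2n)^{1/2},\qquad b_n:=2\log_2n+\tfrac12\log_3n,\qquad t_n:=(b_n+t)/a_n .$$

Eicker ([11], Theorem 3) proved that

$$P(W_n(F)<t_n)\to D(t)^4,\qquad D(t):=\exp\big(-e^{-t}/(2\pi^{1/2})\big).\tag{0.1}$$

Jaeschke [13] had found the same limit with the true variance in the denominator. So the variance can be estimated at no asymptotic cost. Our question concerns the numerator: how much of $F$ can be estimated there before (0.1) breaks down?

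For the Kolmogorov–Smirnov and Cramér–von Mises statistics a single estimated parameter changes the limit, which then depends on the model (Darling [8], Durbin [10]). Khmaladze [15] removes this dependence in smooth models by transforming the process. The limit theorems that have grown out of (0.1), such as those of Jager and Wellner [14], Moscovich, Nadler and Spiegelman [18] and Dümbgen and Wellner [9], centre the process at the true df.

For a fixed smooth model one expects (0.1) to survive. The supremum is attained in the moderate tails ([11], Proposition 1), where a smooth perturbation has little effect. Bickel and Rosenblatt [4] observed a similar insensitivity for the maximal deviation of a density estimator. Theorems 1 and 2 below show that smoothness is not needed. They cover unknown endpoints and overfitted mixtures, and they require no expansion of the estimator.

Our main results, Theorems 3 and 4, locate the point at which efficient estimation starts to matter and describe what happens there. Each parameter moves the limit law of $a_nW_n-b_n$ to the left by at most $2\log_2n/\log n$. This is a counterpart of the Chernoff–Lehmann bounds [7] on the degrees of freedom lost by the chi-square statistic. We know of no earlier determination of the critical dimension, of the shift, or of the arctangent bound in Theorem 4.

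The proofs use the fact that, on the logit scale, the standardized empirical process resembles an Ornstein–Uhlenbeck process on an interval of length $2\log n$. By Hardy's inequality, one parameter removes at most 4 from the integral of its variance. To turn this into a limit law we adapt the block and comparison method of Berman and Pickands (see [16]) to an arbitrary finite-rank projection of the process. All statements are asymptotic, and we make no claim about the accuracy of the approximations in moderate samples.

## 1. Results.

All df's other than $F_n$ are assumed to have Lebesgue densities. The densities of $G$ and of an estimator $\hat F_n$ are written $f_G$ and $\hat f_n$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$, and let $h(G,F):=\|f_G^{1/2}-f^{1/2}\|$ be the Hellinger distance. The Hellinger distance between the Bernoulli laws with means $G(x)$ and $F(x)$ is denoted by $h_x(G,F)$.

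A model $\mathcal M$ has *finite local dimension* at $F\in\mathcal M$ if there are constants $C,k,r_0>0$ such that, for $0<\delta\le r\le r_0$, the set $\{f_G^{1/2}:G\in\mathcal M,\ h(G,F)\le r\}$ can be covered by $(Cr/\delta)^k$ balls of radius $\delta$.

**THEOREM 1.** *Let $\mathcal M$ have finite local dimension at $F$.*

(a) *If $\hat F_n\in\mathcal M$ and $h(\hat F_n,F)=O_P(n^{-1/2})$, then*

$$a_n\big(W_n(\hat F_n)-W_n(F)\big)\to_P0,\qquad P(W_n(\hat F_n)<t_n)\to D(t)^4.\tag{1.1}$$

(b) *If there is a constant $C'$ with $h(G,F)\le C'\sup_xh_x(G,F)$ for all $G\in\mathcal M$, then* (1.1) *holds with $\inf_{G\in\mathcal M}W_n(G)$ in place of $W_n(\hat F_n)$.*

REMARK 1. The dimension condition holds for a Euclidean parameter if $h(F_\theta,F_{\theta'})\le C|\theta-\theta'|^\alpha$ near the true value $\theta_0$ and $h(F_\theta,F)\ge c\min(|\theta-\theta_0|^\alpha,1)$, for some $\alpha,c>0$. It also holds for normal location mixtures with a bounded number of components and bounded means, even when too many components are fitted ([12], Theorem 3.3 and Example 3.4). Estimators of rate $n^{-1/2}$ under uniform conditions of this kind go back to Le Cam [17] and Birgé [5].

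Part (b) applies, for instance, to the normal family and to the uniform laws on $(0,\theta)$. It concerns the test that rejects $\mathcal M$ when Eicker's confidence region contains no member of $\mathcal M$. Such tests are usually conservative, but this one is asymptotically exact.

REMARK 2. Studentization is needed in Theorem 1. For the uniform laws on $(0,\theta)$ with $\hat\theta=X_{nn}$, let $x\uparrow X_{nn}$. Then $1-\hat F_n(x)\to0$ while $1-F_n(x)=1/n$. The plug-in versions of Jaeschke's statistic and of the Berk–Jones statistic [3] are therefore infinite.

Part (a) will be deduced from a criterion that involves no model.

**THEOREM 2.** *Suppose that for some $\varepsilon\in(0,1)$*

(i) *$nh^2(\hat F_n,F)\le(1-\varepsilon)a_n$ with probability tending to one;*

(ii) *there are nonrandom subspaces $E_n\subset L^2(\mathbb R)$ of dimension at most $(\log n)^{1-\varepsilon}$ such that $\operatorname{dist}(\hat f_n^{1/2},E_n)=o_P(n^{-1/2}a_n^{-1})$.*

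*Then* (1.1) *holds. If $(1+\varepsilon)a_n$ is allowed in* (i), *or dimension $4\log n$ in* (ii), *it can happen that $P(W_n(\hat F_n)<t_n)\to0$ for every $t$.*

For efficient estimators we can go up to and beyond the critical dimension. Let $g=(g_1,\dots,g_p)$ be a vector of scores, where $p$ and $g$ may depend on $n$, such that

$$Eg(X_1)=0,\qquad Eg(X_1)g(X_1)^T=I_p,\qquad E|g(X_1)|^3=O\big(n^{1/2}(\log n)^{-10}\big).\tag{1.2}$$

Put $Z_n:=n^{-1/2}\sum_ig(X_i)$. We call $\hat F_n$ an *efficient fit* of $p$ parameters if (1.2) holds and

$$\big\|2n^{1/2}(\hat f_n^{1/2}-f^{1/2})-(Z_n\cdot g)f^{1/2}\big\|=o_P(1/a_n).\tag{1.3}$$

This is the usual expansion of an efficient estimator in Hellinger form (cf. Beran [2]), with a very slow rate imposed on the remainder.

After an affine change of its sufficient statistic, a minimal exponential family through $F$ with bounded sufficient statistic has densities $f_\theta=f\exp(\theta\cdot g-\Lambda(\theta))$, $\theta\in\mathbb R^p$, where $g(X_1)$ has mean zero and covariance $I_p$. We call a sequence of such families *admissible* if $p=O(\log n)$ and $\sup|g|=O(n^{1/2}(\log n)^{-11})$.

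**PROPOSITION 1.** *In admissible families the maximum likelihood estimator exists with probability tending to one and is an efficient fit.*

For $s\in\mathbb R$ and $u=e^s/(1+e^s)$ define

$$v(s):=\frac{\big|\int_{\{F\le u\}}g\,dF\big|^2}{u(1-u)},\qquad \kappa_n:=\frac1{2\log n}\int_{-\log n}^{\log n}(\log n)^{-v(s)}\,ds.\tag{1.4}$$

Thus $v(s)$ is the fraction of the variance of $1(F(X_1)\le u)$ explained by linear regression on the scores.

**THEOREM 3.** *For every efficient fit of $p=O(\log n/\log_2n)$ parameters and every $t$,*

$$P(W_n(\hat F_n)<t_n)-D(t)^{4\kappa_n}\to0,\tag{1.5}$$

*and*

$$\exp(-2p\log_2n/\log n)\le\kappa_n\le1.\tag{1.6}$$

*For every $F$ and every such sequence $p$ there are admissible families for which $\kappa_n$ equals the lower bound up to $o(1)$.*

Since $D(t)^{4\kappa}=D(t-\log\kappa)^4$, the effect of estimation is a shift. In an exponential family, let $\hat\kappa_n$ be (1.4) computed from the fitted df and its standardized scores.

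**COROLLARY 1.** *Consider maximum likelihood in admissible families. The limit $D^4$ holds for all such families with at most $p_n$ parameters if and only if $p_n=o(\log n/\log_2n)$. Whenever $p=O(\log n/\log_2n)$,*

$$a_nW_n(\hat F_n)-b_n-\log\hat\kappa_n\to_dD^4.$$

With slightly more parameters the first order behaviour can change.

**THEOREM 4.** *Let $p/\log n\to c\in[0,\infty)$ and put*

$$\rho(c):=\Big(1-\frac2\pi\arctan\pi c\Big)^{1/2}.$$

*Every efficient fit of $p$ parameters satisfies*

$$\rho(c)-o_P(1)\le W_n(\hat F_n)/a_n\le1+o_P(1).\tag{1.7}$$

*For every $F$ there are admissible families of dimension $p$ in which maximum likelihood gives $W_n(\hat F_n)/a_n\to_P\rho(c)$.*

One construction is extremal in both Theorems 3 and 4. Its scores oscillate periodically in the logit of $F$; see Lemma 2.6.

## 2. Tools, proofs and remarks.

Put $L:=\log n$, and let $\phi$ be the standard normal density. The variables $x,u,s$ are always related by $u=F(x)$ and $s=\log(u/(1-u))$. Define

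$$\psi_s:=\frac{1(F\le u)-u}{(u(1-u))^{1/2}},\qquad e_s:=\psi_sf^{1/2},\qquad\text{so that}\quad\langle e_s,e_{s'}\rangle=e^{-|s-s'|/2}.$$

Let $\Xi$ be an isonormal Gaussian process on $L^2(\mathbb R)$. Then $\xi(s):=\Xi(e_s)$ is a stationary Ornstein–Uhlenbeck process, which we take to be continuous. We quote three known results.

**THEOREM 2.1** (Pickands; [16], Theorem 12.2.9). *For fixed $\ell>0$, $P(\sup_{[0,\ell]}|\xi|>y)\sim\ell y\phi(y)$ as $y\to\infty$.*

The cited theorem gives half of this for each sign. The probability that both $y$ and $-y$ are crossed is at most $e^{-y^2+O(y)}$, by Borell's inequality for $\xi(s)-\xi(s')$.

**THEOREM 2.2** (normal comparison; [16], Section 11.1). *Let two Gaussian vectors have standard normal components and correlations $r_{ij}$ and $r'_{ij}$, with $\bar r_{ij}:=\max(|r_{ij}|,|r'_{ij}|)<1$ for $i\ne j$. If all $y_i\ge y>0$, the probabilities that the vectors lie in $\prod_i[-y_i,y_i]$ differ by at most an absolute constant times*

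$$\sum_{i<j}|r_{ij}-r'_{ij}|\,(1-\bar r_{ij}^2)^{-1/2}\exp\big(-y^2/(1+\bar r_{ij})\big).$$

**THEOREM 2.3** (Yurinskii; [19], Chapter 10). *Let $S$ be the sum of independent centred vectors $\eta_i\in\mathbb R^k$, let $\delta>0$, and put $B:=k\delta^{-3}\sum E|\eta_i|^3$. On an enlarged probability space there is a centred Gaussian vector $T$ with the covariance of $S$ such that $P(|S-T|>3\delta)\le CB(1+|\log B|/k)$, where $C$ is absolute.*

We also use Borell's inequality, the Sudakov–Fernique inequality, and the fact that the variance of a Gaussian maximum is at most the largest individual variance; see [6]. Anderson's inequality [1] is used in the form

$$P\big(\sup_s|\Xi(\Pi'\gamma_s)|>y\big)\le P\big(\sup_s|\Xi(\gamma_s)|>y\big),\tag{2.1}$$

where $\Pi'$ is an orthogonal projection and both processes are continuous.

The first lemma is Hardy's inequality with its remainder term. Equivalently, it identifies the Cameron–Martin norm of $\xi$. For a compactly supported Lipschitz function $\mu$ let

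$$g_\mu:=\frac d{du}\big[(u(1-u))^{1/2}\mu(s)\big]=\frac{\mu'(s)+(\frac12-u)\mu(s)}{(u(1-u))^{1/2}},\tag{2.2}$$

regarded as a function of $x$.

**LEMMA 2.1.** *For $\gamma\in L^2(\mathbb R)$ the function $\mu(s):=\langle\gamma,e_s\rangle$ is locally absolutely continuous, and*

$$\int(\mu'^2+\tfrac14\mu^2)\,ds\le\|\gamma\|^2.\tag{2.3}$$

*Every compactly supported Lipschitz $\mu$ arises from $\gamma=g_\mu f^{1/2}$. In that case $\int g_\mu\,dF=0$ and equality holds.*

PROOF. Integration of (2.2) gives $\int g_\mu dF=0$ and $\langle g_\mu f^{1/2},e_s\rangle=\mu(s)$. Since $du=u(1-u)\,ds$, integration by parts gives

$$\int g_\mu^2\,dF=\int\big(\mu'^2+[(\tfrac12-u)^2+u(1-u)]\mu^2\big)ds=\int(\mu'^2+\tfrac14\mu^2)\,ds.$$

Every bounded function of $u$ with mean zero and compact support in $(0,1)$ is of the form $g_\mu$. By density and the completeness of the Sobolev space, the equality extends to the closed subspace $\{\chi(F)f^{1/2}:\chi\in L^2(0,1),\ \int\chi=0\}$. This subspace contains all $e_s$, so projecting a general $\gamma$ onto it proves (2.3). ∎

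Let $A:=\lfloor L-16\log L\rfloor$ and $J:=[-A,A]$. The intervals $I_j:=[j,j+1]$, for integers $-A\le j<A$, will be called *cells*. Note that

$$nu(1-u)\ge L^{16}/4,\qquad|\psi_s|\le2n^{1/2}L^{-8}\qquad(s\in J).\tag{2.4}$$

**LEMMA 2.2.** *Let $\Pi$ be the orthogonal projection onto a subspace of dimension $p$, and let $v(s):=\|\Pi e_s\|^2$. There are numbers $\omega_j\ge0$ with $\sum\omega_j\le4p$ such that*

$$v(s)\le2\omega_j,\qquad\|\Pi(e_s-e_{s'})\|^2\le\omega_j|s-s'|\qquad(s,s'\in I_j).\tag{2.5}$$

*Moreover,*

$$\int_{\mathbb R}v\le4p,\qquad\frac1{2A}\int_Jv\le\frac2\pi\arctan\frac{\pi p}A+\frac2A.\tag{2.6}$$

For the span of $g_1f^{1/2},\dots,g_pf^{1/2}$, this $v$ is the function in (1.4).

PROOF. Take an orthonormal basis $(\gamma_i)$ of the subspace, and put $\mu_i(s):=\langle\gamma_i,e_s\rangle$ and $w:=\sum\mu_i'^2$. Then $v=\sum\mu_i^2$, and (2.3) gives $\int(v+4w)\le4p$. Set $\omega_j:=\int_{I_j}(v+w)$. The first part of (2.5) follows from $|v'|\le v+w$, and the second from the Cauchy–Schwarz inequality.

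It remains to prove the second part of (2.6). Let $\nu_k:=k\pi/(2A)$ for $k\ge0$. Let $c_k(\gamma)$ be the coefficients of $\mu(s)=\langle\gamma,e_s\rangle$ in the orthonormal basis of $L^2(J)$ obtained from the functions $\cos\nu_k(s+A)$. The coefficients of $\mu'$ in the corresponding sine system are $-\nu_kc_k(\gamma)$. Hence (2.3) yields

$$\sum_k(\nu_k^2+\tfrac14)c_k(\gamma)^2\le\|\gamma\|^2.$$

The numbers $m_k:=(\nu_k^2+\frac14)\sum_ic_k(\gamma_i)^2$ therefore have sum at most $p$. Each is at most 1, because the linear functional $(\nu_k^2+\frac14)^{1/2}c_k$ has norm at most 1. As in Ky Fan's maximum principle, it follows that

$$\int_Jv=\sum_k\frac{m_k}{\nu_k^2+\frac14}\le\sum_{k<p}\frac1{\nu_k^2+\frac14}\le4+\frac{4A}\pi\arctan\frac{\pi p}A.\qquad∎$$

*Reduction to Gaussian processes.* Put $\Delta(G):=2n^{1/2}(f_G^{1/2}-f^{1/2})$ and $\Delta_n:=\Delta(\hat F_n)$. Integrate $1(y\le x)-u$ against $f_G=f+n^{-1/2}f^{1/2}\Delta(G)+\Delta(G)^2/(4n)$. For $0<u<1$ this gives

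$$n(G(x)-u)=(nu(1-u))^{1/2}\langle\Delta(G),e_s\rangle+R(x,G),\tag{2.7}$$

where

$$R(x,G):=\tfrac14\int(1(y\le x)-u)\,\Delta(G)(y)^2\,dy,\qquad|R(x,G)|\le\tfrac14\|\Delta(G)\|^2=nh^2(G,F).$$

**LEMMA 2.3.** *Assume* (1.2) *with $0\le p=O(L)$. For each $n$, $\Xi$ can be constructed so that $|Z_n-(\Xi(g_if^{1/2}))_{i\le p}|=o_P(1/a_n)$ and*

$$\hat V_n(x,G)=\xi(s)-\langle\Delta(G),e_s\rangle+o_P(1/a_n),\tag{2.8}$$

*uniformly over all $x$ with $s\in J$ and all $G$ with $\|\Delta(G)\|\le L$.*

PROOF. (1) Let $\xi_n(s):=n^{-1/2}\sum_i\psi_s(X_i)$, and let $(s_j)$ be the grid of mesh $q:=1/\lceil L^2\rceil$ in $J$. Apply Theorem 2.3 to the vector $((\xi_n(s_j))_j,Z_n)$, which has dimension $k=O(L^3)$. By (2.4) and (1.2), the sum of third moments is $O(k^{3/2}L^{-8}+L^{-10})$. With $\delta=L^{-1/10}$ we get $B=O(L^{-1/5})$. The approximating Gaussian vector has the law of $((\Xi(e_{s_j}))_j,(\Xi(g_if^{1/2}))_i)$, and we extend it to an isonormal process.

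(2) The process $e^{s/2}\xi_n(s)$ is a martingale. The variable $e^{q/2}\xi_n(s_{j+1})-\xi_n(s_j)$ has variance $e^q-1$ and is a sum of independent centred terms bounded by $O(L^{-8})$. Its fourth moment is thus $O(q^2)$. Since $E\xi_n(s_j)^4=O(1)$, Doob's inequality gives

$$E\sup_{s_j\le s\le s_{j+1}}|\xi_n(s)-\xi_n(s_j)|^4=O(q^2).$$

The same holds for $\xi$. Summing over the $O(L/q)$ intervals shows that the largest oscillation is $O_P(L^{-1/4})$. Hence $\sup_J|\xi_n-\xi|=O_P(L^{-1/10})$.

(3) By Theorem 2.1, $\sup_J|\xi_n|=O_P(a_n)$. So (2.4) gives $F_n(1-F_n)/(u(1-u))=1+O_P(a_nL^{-8})$ uniformly on $J$. Also $R(x,G)/(nu(1-u))^{1/2}=O(L^{-6})$. Now (2.7) yields (2.8). ∎

The set of $x$ with $0<F_n(x)<1$ and $|s|>A$ will be called the *edge*.

**LEMMA 2.4.** *Uniformly over the edge and over all $G$,*

$$|\hat V_n(x,G)|\le o_P(a_n)+O_P(1)\,|\langle\Delta(G),e_s\rangle|+(1+o(1))\,|R(x,G)|.$$

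PROOF. By symmetry consider $s<-A$. The expected number of observations in this range is at most $eL^{16}$, so we may assume $1\le k:=nF_n(x)\le L^{17}$. As in [11], represent $F(X_{kn})$ as $S_k/S_{n+1}$, where the $S_k$ are partial sums of standard exponential variables. Then $u$ lies between $S_k/S_{n+1}$ and $S_{k+1}/S_{n+1}$, and $S_{n+1}/n=1+O_P(n^{-1/2})$. The law of the iterated logarithm gives, uniformly in these $k$,

$$|nu-k|/k^{1/2}=O_P((\log_3n)^{1/2}),\qquad nu/k=O_P(1).$$

The first relation shows that $\hat V_n(x,F)=o_P(a_n)$. The second, together with (2.7) and $nF_n(1-F_n)\ge1-1/n$, bounds $\hat V_n(x,G)-\hat V_n(x,F)$. ∎

PROOF OF THEOREM 2. (1) Adjoin $f^{1/2}$ to $E_n$ and let $\Pi$ project onto the resulting space. With probability tending to one $\|\Delta_n\|\le2a_n^{1/2}$, and $\|\Delta_n-\Pi\Delta_n\|=o_P(1/a_n)$. Call a cell *light* if $\omega_j\le L^{-\varepsilon/2}$ and *heavy* otherwise. On the light cells, (2.5) gives

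$$|\langle\Delta_n,e_s\rangle|\le\|\Delta_n\|v(s)^{1/2}+\|\Delta_n-\Pi\Delta_n\|=o_P(1/a_n).\tag{2.9}$$

By Lemma 2.3 with $p=0$, $\hat V_n(x,\hat F_n)-\hat V_n(x,F)=o_P(1/a_n)$ uniformly on these cells.

(2) There are at most $8L^{1-\varepsilon/2}$ heavy cells. Since $(1-\varepsilon/5)^2>1-\varepsilon/2$, Theorem 2.1 shows that $|\xi|\le(1-\varepsilon/5)a_n$ on all of them, with probability tending to one. Everywhere $|\langle\Delta_n,e_s\rangle|\le\|\Delta_n\|=o_P(a_n)$. Thus $|\hat V_n(x,\hat F_n)|\le(1-\varepsilon/5+o_P(1))a_n$ on the heavy cells. On the edge, Lemma 2.4 and (i) give the bound $(1-\varepsilon+o_P(1))a_n$.

Both bounds also hold for $\hat V_n(x,F)$. But $W_n(F)/a_n\to_P1$ by (0.1). With probability tending to one, therefore, $W_n(F)$ equals the supremum over the light cells, and by step (1) the same is true of $W_n(\hat F_n)$. This proves (1.1).

(3) For the first counterexample let $F$ and $H$ be uniform on $(0,1)$ and $(-1,0)$. Take the nonrandom df $\hat F_n=(1-w)F+wH$ with $w=(1+\varepsilon/2)a_n/n$. Then (ii) holds and $nh^2(\hat F_n,F)\sim nw$. Evaluation at $X_{1n}$ gives $W_n(\hat F_n)\ge nw-1$, which exceeds $t_n$ for large $n$.

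For the second, choose the cell $I_j$ and the sign $\tau=\pm1$ that maximize $\sup_{I_j}\tau\xi_n$, and put $\hat f_n:=f(1-\tau n^{-1/2}\psi_j)$. This density takes at most $4A\le4\log n$ values. By (2.4), $\|\Delta_n+\tau e_j\|=O(L^{-8})$, so (i) holds. Since $\langle e_j,e_s\rangle\ge e^{-1/2}$ on $I_j$, Lemmas 2.3 and 2.4 give $W_n(\hat F_n)\ge W_n(F)+e^{-1/2}-o_P(1)$. Now apply (0.1). ∎

PROOF OF THEOREM 1. Let $\mathcal M_n:=\{G\in\mathcal M:h(G,F)\le a_n^2n^{-1/2}\}$. Its root densities can be covered by $(Ca_n^4)^k$ balls of radius $a_n^{-2}n^{-1/2}$, and this number is eventually below $L^{1/2}$. Let $E_n$ be the span of the centres. Theorem 2 with $\varepsilon=\frac12$ proves (a). Moreover, the bound (2.9) holds for $\Delta(G)$ uniformly in $G\in\mathcal M_n$. Hence

$$\inf_{G\in\mathcal M_n}W_n(G)\ge W_n(F)-o_P(1/a_n).$$

For (b) it now suffices to show, for large $n$, that $G\in\mathcal M$ and $W_n(G)\le W_n(F)\le2a_n$ imply $G\in\mathcal M_n$. Where $0<F_n<1$ we have

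$$h_x^2(G,F_n)\le\frac{(G(x)-F_n(x))^2}{F_n(x)(1-F_n(x))}\le\frac{4a_n^2}n.$$

For $x<X_{1n}$ we have $h_x^2(G,F_n)\le2G(X_{1n})\le2(1+2a_n)/n$, and the range $x\ge X_{nn}$ is symmetric. The same bounds hold for $F$. So $\sup_xh_x(G,F)\le4a_nn^{-1/2}$, and $h(G,F)\le4C'a_nn^{-1/2}\le a_n^2n^{-1/2}$. ∎

PROOF OF PROPOSITION 1. We may assume $p\ge1$. Let $K:=\sup|g|\ge1$. Then $E|g(X_1)|^3\le Kp$, which gives (1.2).

Put $r:=Ln^{-1/2}$, so that $rK=O(L^{-10})$. For $|\theta|\le r$ we have, uniformly,

$$f_\theta=(1+O(L^{-10}))f.\tag{2.10}$$

A variance is a minimum of mean squares, so all variances under $f_\theta$ and $f$ agree up to such a factor. Thus $\Lambda''(\theta)=I_p+O(L^{-10})$ in operator norm. It follows that $\Lambda(\theta)=(\frac12+o(1))|\theta|^2$ and $|\nabla\Lambda(\theta)-\theta|=O(rL^{-10})$.

The log likelihood ratio $n^{1/2}\theta\cdot Z_n-n\Lambda(\theta)$ is strictly concave and vanishes at $0$. Since $|Z_n|=O_P(L^{1/2})$, it is negative on the sphere $|\theta|=r$ with probability tending to one. On this event its maximizer $\hat\theta$ exists, $|\hat\theta|<r$, and the likelihood equation gives $|n^{1/2}\hat\theta-Z_n|=O(L^{-9})$. Finally, for $|\theta|\le r$,

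$$\exp\big(\tfrac12(\theta\cdot g-\Lambda(\theta))\big)-1=\tfrac12\theta\cdot g+O(r^2+rK|\theta\cdot g|).$$

The remainder has $L^2(F)$ norm $O(r^2K)=O(n^{-1/2}L^{-9})$. This proves (1.3). ∎

From now on $\Pi$ projects onto the span of the $g_if^{1/2}$, and

$$Y(s):=\Xi((I-\Pi)e_s),\qquad\sigma_s^2:=\operatorname{Var}Y(s)=1-v(s).$$

**LEMMA 2.5.** *For an efficient fit of $p=O(L)$ parameters,*

$$W_n(\hat F_n)=\max\big\{\sup\nolimits_J|Y|+o_P(1/a_n),\ o_P(a_n)\big\}.$$

PROOF. By (1.3), $\|\Delta_n\|=O_P(L^{1/2})$. By Lemma 2.3, $\langle\Delta_n,e_s\rangle=\Xi(\Pi e_s)+o_P(1/a_n)$ uniformly in $s$. So (2.8) gives the first term.

For the left edge let $u_0\le eL^{16}/n$ correspond to $s=-A$, and put

$$d_n:=\|\Delta_n1(F\le u_0)\|+u_0^{1/2}\|\Delta_n\|.$$

For $s<-A$ we have $|\langle\Delta_n,e_s\rangle|\le2d_n$ and $|R(x,\hat F_n)|\le d_n^2$. By (1.3) and Hölder's inequality,

$$d_n\le|Z_n|\,(E|g(X_1)|^3)^{1/3}u_0^{1/6}+o_P(1)=O_P(L^{-1/6})+o_P(1).$$

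The right edge is symmetric, and Lemma 2.4 completes the proof. ∎

We next construct the extremal families.

**LEMMA 2.6.** *For every $F$ and every $p=O(L)$ there are admissible families of dimension $p$ with*

$$v(s)=\frac2\pi\arctan\frac{\pi p}L+O((\log L)^{-2})$$

*uniformly for $|s|\le L-2(\log L)^2$.*

PROOF. Let $A':=L-22\log L$ and $\nu_k:=k\pi/(2A')$. For $k=1,\dots,p$ put

$$\mu_k(s):=\frac{\sin\nu_k(s+A')}{(A'(\nu_k^2+\frac14))^{1/2}}\,1(|s|\le A'),\qquad g_k:=g_{\mu_k}.$$

By Lemma 2.1 and polarization, the $g_k$ are centred and orthonormal in $L^2(F)$. For each of them the square of the numerator in (2.2) is at most $1/A'$. Hence $|g|^2\le4e^{A'}p/A'=O(nL^{-22})$, and the families are admissible.

For $|s|<A'$,

$$v(s)=\frac1{2A'}\sum_{k=1}^p\frac{1-\cos2\nu_k(s+A')}{\nu_k^2+\frac14}.$$

Comparison with an integral shows that the part without the cosines equals

$$\frac2\pi\arctan\frac{\pi p}{A'}+O(1/L)=\frac2\pi\arctan\frac{\pi p}L+O\Big(\frac{\log L}L\Big).$$

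The partial sums of the cosines are bounded in modulus by $1/\sin(\pi(s+A')/(2A'))\le A'/(A'-|s|)$. Their weights $(\nu_k^2+\frac14)^{-1}$ decrease and are at most 4. By Abel summation, the cosines contribute at most $2/(A'-|s|)$ in modulus. ∎

PROOF OF THEOREM 3. Jensen's inequality and (2.6) give

$$1\ge\kappa_n\ge\exp\Big(-\frac{\log L}{2L}\int v\Big)\ge\exp(-2p\log L/L),$$

which is (1.6). Lemma 2.6 shows that the lower bound is attained up to $o(1)$.

Fix $t$ and write $z:=t_n$. Then

$$z^2\sim2\log L,\qquad2Lz\phi(z)\to\lambda:=2e^{-t}/\pi^{1/2}.\tag{2.11}$$

The functions $D^{4\kappa}$, $0\le\kappa\le1$, are equicontinuous. By Lemma 2.5, (1.5) will follow once we prove, for every $t$,

$$P(\sup\nolimits_J|Y|\le z)=e^{-\lambda\kappa_n}+o(1).\tag{2.12}$$

Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. All estimates below are for large $n$. The constants in terms $O(\varepsilon)$ and $O(\varepsilon L)$ depend only on $t$ and on the bound for $p\log L/L$. Other constants may depend on $\varepsilon$.

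(1) *Removing part of the range.* Now call a cell light if $\omega_j\le1/(\varepsilon z^2)$. There are at most $4p\varepsilon z^2=O(\varepsilon L)$ heavy cells. Divide each light cell into blocks of length $\ell:=\varepsilon^4$. From the right end of each block remove a gap of length $\varepsilon\ell$, and call the rest its *core*.

By (2.1), Theorem 2.1 and (2.11), the probability that $|Y|$ exceeds $z$ in some heavy cell or gap is $O(\varepsilon)$. By (2.5), for $s,s'$ in one block,

$$v(s)\le\frac2{\varepsilon z^2},\qquad\|\Pi(e_s-e_{s'})\|^2\le\frac{|s-s'|}{\varepsilon z^2},\qquad|v(s)-v(s')|\le\frac{3\varepsilon}{z^2}.\tag{2.13}$$

(2) *Discretization.* Divide all cores into intervals of a common length $q$, with $\delta/2\le qz^2\le\delta$. We claim that if $\delta=\delta(\varepsilon)$ is small enough, then every such interval $[s,s+q]$ and every level $y\in[z-1/z,2z]$ satisfy

$$P\Big(\sup_{[s,s+q]}|Y|>y,\ |Y(s)|\le y-\varepsilon/z\Big)\le\varepsilon qz\phi(z).\tag{2.14}$$

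Regression on $Y(s)$ gives

$$Y(s')=(1+\beta(s'))Y(s)+\Xi(\Pi'e_{s'}),$$

where $\Pi'$ projects onto the vectors orthogonal both to $e_s$ and to the range of $\Pi$. The last process is independent of $Y(s)$. We have

$$\sigma_s^2\beta(s')=\langle e_{s'}-e_s,e_s\rangle-\langle\Pi(e_{s'}-e_s),\Pi e_s\rangle.$$

By (2.13) this is at most $q/2+O(z^{-3})$ in modulus, so $|\beta|\le\delta/z^2$.

Put $M:=z\sup_{s\le s'\le s+q}|\Xi(\Pi'e_{s'})|$. The process $d\mapsto\xi(s+d)-e^{-d/2}\xi(s)$ is $e^{-d/2}$ times a Brownian motion at time $e^d-1$. Since $\Pi'e_s=0$, (2.1) gives

$$P(M>m)\le2e^{-m^2/(4\delta)}\qquad(m>0).$$

The event in (2.14) implies both $M>\varepsilon-2\delta$ and $|Y(s)|>z-(1+2\delta+M)/z$. Integrating the inequality $\phi(y')\le\phi(z)e^{-z(y'-z)}$ shows that $P(|Y(s)|>z-m/z)\le2e^m\phi(z)/z$ for all $m\ge0$. By independence, the probability in (2.14) is at most

$$4\delta^{-1}qz\phi(z)\,E\big[e^{1+2\delta+M};\,M>\varepsilon-2\delta\big].$$

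The tail bound for $M$ makes the expectation $o(\delta)$ as $\delta\to0$, uniformly in $n$. This proves (2.14). Taking $\Pi=0$ proves it for $\xi$ as well.

Let $(s_i)$ be the left endpoints of the small intervals. Their number is $N=O(Lz^2)$. Put $Q(y):=P(\max_i|Y(s_i)|\le y)$. Step (1) and (2.14) give

$$Q(z-\varepsilon/z)-O(\varepsilon)\le P(\sup\nolimits_J|Y|\le z)\le Q(z).\tag{2.15}$$

(3) *Comparison with independent blocks.* Let $y$ be $z$ or $z-\varepsilon/z$. We compare the vector $(Y(s_i)/\sigma_{s_i})$, whose correlations we call $r_{ij}$, with the vector obtained by running an independent copy of $\xi$ on each core. Apply Theorem 2.2 with the levels $y/\sigma_{s_i}\ge y$. As $y^2\ge z^2-2$, we may replace $y$ by $z$ in its bound. Write $d:=|s_i-s_j|$ and distinguish three kinds of pairs.

First let $s=s_i$ and $s'=s_j$ lie in the same core. Computing $\operatorname{Var}(Y(s)-Y(s'))$ in two ways gives

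$$2\sigma_s\sigma_{s'}(1-r_{ij})=2(1-e^{-d/2})-\|\Pi(e_s-e_{s'})\|^2-(\sigma_s-\sigma_{s'})^2.$$

Since $v\le\frac12$, we have $|\sigma_s-\sigma_{s'}|\le|v(s)^{1/2}-v(s')^{1/2}|\le\|\Pi(e_s-e_{s'})\|$. So (2.13) yields $|r_{ij}-e^{-d/2}|=O(d/z^2)$. Consequently $\bar r_{ij}\le1-d/3$ and $(1+\bar r_{ij})^{-1}\ge\frac12+d/12$. By (2.11), these pairs contribute

$$O\Big(Nz^{-2}e^{-z^2/2}\sum_{k\ge1}(kq)^{1/2}e^{-k\delta/24}\Big)=O(Lz^{-1}e^{-z^2/2})=O(z^{-2}).$$

Next let the points lie in different cores, with $d\le z^2$. Then $d\ge\varepsilon\ell$, and (2.13) gives $\bar r_{ij}\le r_*$ for a constant $r_*<1$. There are $O(Lz^6)$ such pairs. They contribute $O(Lz^6L^{-2/(1+r_*)})=o(1)$.

Finally let $d>z^2$. Then

$$|r_{ij}|\le2e^{-z^2/2}+2|\langle\Pi e_{s_i},e_{s_j}\rangle|=O(z^{-2}),$$

so the exponential factor in Theorem 2.2 is $O(e^{-z^2})=O(L^{-2})$. The Gram matrix of the $e_{s_j}$ has row sums $O(1/q)$, and hence operator norm $O(1/q)$. Therefore

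$$\sum_j\langle\Pi e_{s_i},e_{s_j}\rangle^2=O(v(s_i)/q)=O(1).$$

By the Cauchy–Schwarz inequality, these pairs contribute $O(L^{-2}(N^2e^{-z^2/2}+N^{3/2}))=o(1)$.

We conclude that

$$Q(y)=\prod_B(1-\pi_B)+o(1),\qquad\pi_B:=P\big(|\xi(s_i)|>y/\sigma_{s_i}\text{ for some }s_i\in B\big),$$

where $B$ runs over the cores.

(4) *Evaluation of the product.* Let $v_B$ be any value of $v$ on $B$. By (2.13), all levels belonging to $B$ have the form

$$z+\big(\tfrac12z^2v_B+O(\varepsilon)\big)/z.$$

Bound $\pi_B$ from above by Theorem 2.1 at the smallest of these levels. Bound it from below by Theorem 2.1 at the largest level plus $\varepsilon/z$, subtracting the errors (2.14) for $\xi$. Uniformly in $B$, this gives

$$\pi_B=\ell z\phi(z)\big(e^{-z^2v_B/2}+O(\varepsilon)\big).$$

The blocks cover $[-L,L]$ apart from a set of length $O(\varepsilon L)$. Also $e^{-z^2v/2}-L^{-v}\to0$ uniformly in $v\ge0$. Hence $\sum_B\pi_B=\lambda\kappa_n+O(\varepsilon)$. Since $\max_B\pi_B\to0$, we obtain $Q(y)=e^{-\lambda\kappa_n}+O(\varepsilon)$ for both values of $y$. As $\varepsilon$ was arbitrary, (2.15) proves (2.12). ∎

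PROOF OF THEOREM 4. By Lemma 2.5 it is enough to treat $\sup_J|Y|$. The upper bound in (1.7) follows from (2.1), Theorem 2.1 and a union bound over the cells.

(1) For the lower bound write $\rho=\rho(c)$ and fix $0<\varepsilon<\rho^2/2$. By (2.6), the average of $\sigma_s^2$ over $J$ is at least $\rho^2-o(1)$. As $\sigma_s^2\le1$, the set $S:=\{s\in J:\sigma_s^2\ge\rho^2-\varepsilon\}$ eventually has measure at least $\varepsilon A$.

Lemma 2.1 with $\gamma=(I-\Pi)e_s$ gives $\int\operatorname{Cov}(Y(s),Y(s'))^2ds'\le4$. So for each $s$ the covariance exceeds $\varepsilon$ only on a set of $s'$ of measure at most $4/\varepsilon^2$. Choosing points one at a time, we find at least $\varepsilon^3A/4$ points of $S$ whose pairwise covariances are at most $\varepsilon$. Any two of them satisfy

$$E(Y(s)-Y(s'))^2\ge2(\rho^2-2\varepsilon).$$

By the Sudakov–Fernique comparison with independent variables, the maximum of $Y$ over these points has mean at least $((\rho^2-2\varepsilon)^{1/2}-o(1))a_n$. Its variance is at most 1. Letting $\varepsilon\to0$ proves the lower bound.

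(2) Take the families of Lemma 2.6, to which Proposition 1 applies. Apart from $O((\log L)^2)$ cells, $\sigma_s^2=\rho^2+o(1)$ uniformly on $J$. On the exceptional cells the supremum of $|Y|$ is $o_P(a_n)$, by (2.1) and Theorem 2.1.

On every cell, (2.1) gives $E\sup_{I_j}|Y|\le E\sup_{[0,1]}|\xi|<\infty$. For the remaining cells and any $\varepsilon>0$, Borell's inequality therefore yields

$$P\big(\sup\nolimits_{I_j}|Y|>(1+\varepsilon)\rho a_n\big)\le L^{-(1+\varepsilon)^2+o(1)}$$

uniformly in $j$. Summing over at most $2L$ cells gives $\sup_J|Y|\le(\rho+o_P(1))a_n$. ∎

PROOF OF COROLLARY 1. If $p_n=o(L/\log L)$, then $\kappa_n\to1$ by (1.6), and Theorem 3 gives the limit $D^4$. Otherwise take the families of Lemma 2.6 with $p=\min(p_n,\lfloor L/\log L\rfloor)$. For these $\liminf\kappa_n<1$, so the limit $D^4$ fails.

Now let $p=O(L/\log L)$. Then $\kappa_n$ is bounded away from zero. Applying (1.5) along subsequences on which $\kappa_n$ converges gives $a_nW_n(\hat F_n)-b_n-\log\kappa_n\to_dD^4$. It remains to show that $\hat\kappa_n-\kappa_n\to_P0$. Observe that

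$$1-v(s)=\frac{\min_{\alpha,\beta}E\big(1(X_1\le x)-\alpha-\beta\cdot g(X_1)\big)^2}{F(x)(1-F(x))},\qquad ds=\frac{dF(x)}{F(x)(1-F(x))}.$$

The span of the constants and the scores is the same at every member of the family. By (2.10), with probability tending to one, replacing $F$ by $\hat F_n$ changes both expressions by factors $1+O(L^{-10})$, uniformly in $x$. It also changes the logit of $F(x)$ by $O(L^{-10})$. Hence the normalized integral in (1.4) changes by $o_P(1)$. ∎

## REFERENCES

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* **5** 445–463.

[3] Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* **47** 47–59.

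[4] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[5] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

[7] Chernoff, H. and Lehmann, E. L. (1954). The use of maximum likelihood estimates in $\chi^2$ tests for goodness of fit. *Ann. Math. Statist.* **25** 579–586.

[8] Darling, D. A. (1955). The Cramér–Smirnov test in the parametric case. *Ann. Math. Statist.* **26** 1–20.

[9] Dümbgen, L. and Wellner, J. A. (2023). A new approach to tests and confidence bands for distribution functions. *Ann. Statist.* **51** 260–289.

[10] Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. *Ann. Statist.* **1** 279–290.

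[11] Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7** 116–138.

[12] Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* **366** 1047–1072. arXiv:1202.3482.

[13] Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

[14] Jager, L. and Wellner, J. A. (2007). Goodness-of-fit tests via phi-divergences. *Ann. Statist.* **35** 2018–2053.

[15] Khmaladze, E. V. (1981). Martingale approach in the theory of goodness-of-fit tests. *Theory Probab. Appl.* **26** 240–257.

[16] Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer, New York.

[17] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

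[18] Moscovich, A., Nadler, B. and Spiegelman, C. (2016). On the exact Berk–Jones statistics and their $p$-value calculation. *Electron. J. Statist.* **10** 2329–2354.

[19] Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge Univ. Press.
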